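\documentclass[12pt,technote,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\Jm}{J_{\max}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\be}{\bar{\varepsilon}}
\newcommand{\IBE}{d_{p,\mu}(T\cF,\cF)}
\newcommand{\tO}{\widetilde{O}}

\begin{document}
\title{Optimal Sample Complexity of Value Function Approximation for Risk-aware Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study simulation-based planning with function approximation in discounted Markov decision processes (MDPs) with a Markov coherent risk measure. Suppose that one risk evaluation to accuracy $t$ takes $t^{-r}$ samples. The $p$-norm guarantee of Yu, Haskell and Xu then uses about $\varepsilon^{-(2p+r)}$ simulator calls for accuracy $\varepsilon$, and it needs a function class that is nearly closed under the Bellman operator. We lower the number of calls to about $\varepsilon^{-\max\{p,r\}}$. We also remove the closure requirement, so that it suffices to approximate the optimal risk-to-go, and we weaken the concentrability assumption to uniform absolute continuity. Under bounded concentrability, lower bounds show that our dependence on $\varepsilon$ is optimal, up to logarithms and a rescaling of $\varepsilon$, for every law-invariant coherent risk measure. For conditional value-at-risk and mean-semideviation, the dependence on the horizon, the concentrability coefficient, the number of actions and the size of the class is also optimal up to logarithms.
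\end{abstract}

\section{Introduction}

Markov decision processes (MDPs) model sequential decisions under uncertainty, usually with the expected discounted cost as the objective. When rare and costly outcomes matter, the expectation at each stage can be replaced by a coherent risk measure, such as conditional value-at-risk (CVaR). The resulting Markov risk measures \cite{rusz} are time consistent and admit a Bellman equation. On a large state space this equation must be solved approximately, using a simulator and a class $\cF$ of functions.

Yu, Haskell and Xu \cite{yhx} extended the fitted value iteration of \cite{ms} to this setting. Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. Their main result \cite[Theorem 1]{yhx} produces, with high probability, a policy $\widehat\pi$ with
\begin{equation}\label{eq:old}
\|J^{\widehat\pi}-J^*\|_{p,\varrho}\le 2\gamma H^2C_{\varrho,\mu}^{1/p}\,\IBE+\varepsilon .
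\end{equation}
Here $C_{\varrho,\mu}$ is a concentrability coefficient and $\IBE$ is the inherent Bellman error. The theorem has three limitations. First, the simulation is nested. If one risk evaluation to accuracy $t$ takes $t^{-r}$ samples, then about $\varepsilon^{-r}$ transitions are drawn at each of about $\varepsilon^{-2p}$ states. Second, the inherent Bellman error can be large even if $J^*\in\cF$. Third, $C_{\varrho,\mu}$ involves every distorted transition law, and it is infinite in simple models with a standard risk measure (Example \ref{ex:semi}).

Later work removes nested simulation only under additional structure. Sample complexity bounds for iterated CVaR \cite{deng} and optimized certainty equivalents \cite{mt} concern tabular models. With function approximation, \cite{lam} still estimates the risk accurately at each pair that it visits, while \cite{rz} avoids this by using mini-batch risk measures and a linear model. Methods for robust MDPs \cite{pan,ghosh} use the dual formula of a divergence ball, and they assume Bellman completeness and a second function class for the dual variables. Multilevel estimators have been used in tabular robust Q-learning \cite{wang} and in entropy-regularized planning \cite{meunier}. For risk-neutral MDPs, \cite{xj20} attains $CH^2/\varepsilon^{2}$ samples for relative accuracy $\varepsilon$ and concentrability $C$, from batch data and under completeness. Completeness can be dropped there at a slower rate \cite{xj21,mfr}. To our knowledge, the risk-neutral rate has not been obtained for broad families of coherent risk measures with a general function class, and no matching lower bound is known.

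Our first contribution is a sampling scheme that replaces the product of the outer and inner sample sizes by a maximum, together with guarantees that address all three limitations. Table \ref{tab} summarizes them. For CVaR and $p=2$, the number of calls falls from $C^3H^{13}\varepsilon^{-6}$ to $CH^2\varepsilon^{-2}$, with $\varepsilon$ measured relative to the largest possible total cost.

Our second contribution is a lower bound for every law-invariant coherent risk measure. It holds for adaptive learners that know the function class and the sampling distribution. It matches our upper bound in $\varepsilon$, and for CVaR and mean-semideviation it matches in the other model parameters as well.

Several ingredients are borrowed. Spending many samples at few points and few samples at many points is the principle of Levin's search strategy \cite{levin} and of multilevel nested simulation \cite{gh}. Bounds on the loss of a greedy policy through its Bellman residual go back to \cite{wb,munos}, and their occupancy form is from \cite{xj20}. Moment conditions in place of bounded densities appear in \cite{fms}. The Hellinger modulus is due to \cite{dl}, and self-loops are used for lower bounds in \cite{azar,deng}. What is new is to estimate the whole tail distribution of the residual, one threshold at a time, and to minimize a distortion risk measure of that residual.

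Section \ref{sec:pre} fixes the model. Section \ref{sec:main} states the algorithms and upper bounds, Section \ref{sec:risk} treats the estimation of one-step risk, and Section \ref{sec:low} states the lower bounds. The main proofs are in Section \ref{sec:proofs}, and Section \ref{sec:con} concludes. The lemmas are proved in the Appendix.

\begin{table}[t]
\centering
\caption{Guarantees when $C$ bounds all concentrability coefficients. Here $E=\Jm/\varepsilon$, $d=\IBE$, and $\xi>0$ is arbitrarily small. Logarithms and the factors for actions, class size and risk level are omitted.}\label{tab}
\begin{tabular}{|l|c|c|}\hline
Result & Approximation term & Simulator calls\\ \hline
\cite[Theorem 1]{yhx} & $2\gamma H^2C^{1/p}d$ & $H(C^{1/p}H^2E)^{2p+r}$\\ \hline
Theorem \ref{thm:fvi} & $(1+\xi)2\gamma H^2C^{1/p}d$ & $CH^{2r}E^{\max\{p,r\}}$\\ \hline
Theorem \ref{thm:main}, convex $\cF$ & $(1+\xi)2\gamma HC^{1/p}d$ & $CH^{r}E^{\max\{p,r\}}$\\ \hline
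Theorem \ref{thm:main} under \eqref{eq:onestep} & $(1+\xi)4\gamma HC^{1/p}\inf_{f\in\cF}\|f-J^*\|_{p,\mu}$ & $CH^{r}E^{\max\{p,r\}}$\\ \hline
Lower bound, Corollary \ref{cor:low} & $0$, as $J^*\in\cF$ & $CH^{r}E^{\max\{p,r\}}$\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}

\subsection{Classical MDP}

The model has a Borel state space $\bS\subset\mathbb{R}^{d}$, a finite action set $\bA$, a transition kernel $P$, a known cost $c$ and a discount factor $\gamma\in(0,1)$. A simulator call at $(s,a)$ returns an independent draw from $P(\cdot|s,a)$. Policies are measurable maps $\pi:\bS\to\bA$.

\begin{assumption}\label{as:cost}
The cost takes values in $[0,c_{\max}]$.
\end{assumption}

Put $\Jm=Hc_{\max}$, and let $B(\bS;\Jm)$ be the set of measurable functions with $|f|\le\Jm$.

\subsection{Risk-aware MDP}

The one-step risk of $f(Y)$, with $Y\sim P(\cdot|s,a)$, has the dual form
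\[
\rho_{s,a}(f)=\max_{\nu\in\mathcal{Q}(s,a)}\int f\,d\nu ,
\]
where $\mathcal{Q}(s,a)$ is a set of probability measures that are absolutely continuous with respect to $P(\cdot|s,a)$. As in \cite{yhx}, we take it as part of the model that $\rho_{s,a}(f)$ is measurable in $s$ and that maximizers can be selected measurably. Define
\[
T^\pi f(s)=c(s,\pi(s))+\gamma\rho_{s,\pi(s)}(f),\qquad
Tf(s)=\min_{a\in\bA}\{c(s,a)+\gamma\rho_{s,a}(f)\}.
\]
These operators are monotone $\gamma$-contractions in the supremum norm, and they preserve $B(\bS;\Jm)$. Their fixed points are the risk-to-go $J^\pi$ and the optimal risk-to-go $J^*$ \cite{rusz}, and $0\le J^*\le J^\pi\le\Jm$. A policy is greedy for $f$ if $T^\pi f=Tf$.

A kernel $Q$ is \emph{admissible} if $Q(\cdot|s)\in\mathcal{Q}(s,\pi(s))$ for some policy $\pi$ and all $s$. For bounded $f,f'$ and any $\pi$, there are admissible $Q,Q'$ such that
\begin{equation}\label{eq:lin}
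T^\pi f-T^\pi f'\le\gamma Q(f-f'),\qquad Tf-Tf'\le\gamma Q'(f-f').
\end{equation}
For the first inequality, select the maximizers for $f$. For the second, apply the first to a policy that is greedy for $f'$.

\subsection{Notation}

Fix $p\in[1,\infty)$, a distribution $\varrho$ for measuring performance, a sampling distribution $\mu$, and a class $\cF\subset B(\bS;\Jm)$. Let $c_M$ be the smallest constant with $\varrho Q_1\cdots Q_M\le c_M\mu$ for all admissible $Q_1,\dots,Q_M$. The quantities in \eqref{eq:old} are
\[
C_{\varrho,\mu}=(1-\gamma)^2\sum_{M\ge1}M\gamma^{M-1}c_M,\qquad
\IBE=\sup_{f\in\cF}\inf_{f'\in\cF}\|Tf-f'\|_{p,\mu}.
\]
Let $\mathcal{E}(t)$ be the logarithm of the size of a smallest $t$-net of $\cF$ in the supremum norm, with centers in $\cF$.

A \emph{profile} is a continuous, concave, nondecreasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. It defines the Lorentz functional
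\[
\|v\|_{p,\varphi}^p=\int_0^\infty\varphi\big(\mu(|v|>t)\big)\,pt^{p-1}dt .
\]
If $\varphi(x)\le Cx$, then $\|v\|_{p,\varphi}\le C^{1/p}\|v\|_{p,\mu}$. If $\varphi\le1$, then $\|v\|_{p,\varphi}$ is the $p$-norm of a nonnegative random variable with tail function $\varphi(\mu(|v|>t))$. In that case the inequalities of Jensen and Minkowski give
\begin{equation}\label{eq:lor}
\|v\|_{1,\varphi}\le\|v\|_{p,\varphi}\le\|v\|_\infty,\qquad
\|v+v'\|_{p,\varphi}\le\|v\|_{p,\varphi}+\|v'\|_\infty .
\end{equation}
The symbol $\tO$ hides constants that depend on the parameters $p,r,\beta,\xi$ below, and powers of $\log(2C|\bA|H\Jm/\varepsilon)$.

\section{The algorithms and main results}\label{sec:main}

We need only a constant success probability from the risk estimator. The following condition is implied by \cite[Assumption 2]{yhx}.

\begin{assumption}\label{as:est}
For each $t>0$ there are an integer $m(t)$ and an estimator with this property. For all $s$, $a$ and $f\in B(\bS;\Jm)$, the estimate computed from the values of $f$ at $m(t)$ independent draws from $P(\cdot|s,a)$ is within $t$ of $\rho_{s,a}(f)$ with probability at least $3/4$.
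\end{assumption}

To state explicit rates, we will sometimes assume that $\gamma\ge1/2$ and
\begin{equation}\label{eq:rates}
\varphi(x)\le Cx,\qquad m(t)\le\kappa(\Jm/t)^r,\qquad \mathcal{E}(t)\le D(\Jm/t)^\beta\qquad(0<t\le\Jm),
\end{equation}
where $C,\kappa,r,D\ge1$ and $\beta\ge0$. Finite classes have $\beta=0$ and $D=\max\{1,\log|\cF|\}$.

Both algorithms use one simulation procedure. It takes a profile $\varphi$, a gain $G>0$, and parameters $\varepsilon\in(0,\Jm]$, $\delta\in(0,1)$, $\xi\in(0,1]$. Put
\[
\be=\varepsilon/8,\qquad\lambda=(1+\xi)^{1/4},\qquad t_\ell=2\Jm\lambda^{-\ell},\qquad
\psi(x)=\int_0^xp\min\{y,\Jm\}^{p-1}dy .
\]
The function $\psi$ is convex, equals $x^p$ on $[0,\Jm]$, and is affine beyond $\Jm$. Let $L$ be the least positive integer with $Gt_L\le\be$. For $1\le\ell\le L$ define a weight, an accuracy and a tolerance by
\[
w_\ell=\psi(Gt_{\ell-1})-\psi(Gt_\ell),\qquad
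\zeta_\ell=\frac{t_\ell-t_{\ell+1}}6,\qquad
\eta_\ell=\max\Big\{x\in(0,1]:w_\ell\varphi(x)\le\frac{\be^p}L\Big\}.
\]
Let $\cF_\ell\subset\cF$ be a smallest $\zeta_\ell$-net in the supremum norm, and let $[f]_\ell$ be a point of $\cF_\ell$ nearest to $f$. The sample sizes are
\[
x_\ell=\log\frac{2L|\cF_\ell|^2}{\delta},\qquad
n_\ell=\Big\lceil\frac{8x_\ell}{(\lambda-1)\eta_\ell}\Big\rceil,\qquad
q_\ell=\Big\lceil8\log\frac{4|\bA|}{\eta_\ell}\Big\rceil .
\]

\begin{algorithm}[h]
\caption{Multiscale scoring of Bellman residuals}\label{alg}
\begin{algorithmic}[1]
\FOR{$\ell=1,\dots,L$}
\STATE Draw $n_\ell$ independent states $s_{\ell i}$ from $\mu$.
\STATE For each $i$ and $a$, draw $q_\ell$ batches of $m(\zeta_\ell)$ transitions from $P(\cdot|s_{\ell i},a)$.
\STATE For $f\in\cF_\ell$, let $\widehat\rho_{\ell ia}(f)$ be the median of the $q_\ell$ batch estimates of $\rho_{s_{\ell i},a}(f)$, and put $\widehat T_{\ell i}f=\min_a\{c(s_{\ell i},a)+\gamma\widehat\rho_{\ell ia}(f)\}$.
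\STATE For $f,f'\in\cF$, let $\widehat F_\ell(f,f')$ be the fraction of indices $i$ with
\[\big|\widehat T_{\ell i}[f]_\ell-[f']_\ell(s_{\ell i})\big|>(t_\ell+t_{\ell+1})/2 .\]
\ENDFOR
\RETURN the score $\widehat S(f,f')=\sum_{\ell=1}^Lw_\ell\,\varphi\big(\widehat F_\ell(f,f')\big)$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} makes
\begin{equation}\label{eq:N}
N=|\bA|\sum_{\ell=1}^Ln_\ell\,q_\ell\,m(\zeta_\ell)
\end{equation}
simulator calls. A large residual matters even on a small set, but few transitions are needed to detect it. A small residual needs many transitions, but it matters only on a large set. Thus $n_\ell$ and $m(\zeta_\ell)$ are never large together. The score takes finitely many values, so its minimizers exist.

\subsection{Residual minimization}

For an admissible kernel $Q$, let $R_Q=(1-\gamma)\sum_{M\ge1}\gamma^{M-1}Q^M$.

\begin{assumption}\label{as:cov}
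There is a profile $\varphi\le1$ such that $\varrho R_Q(X)\le\varphi(\mu(X))$ for all admissible $Q$ and all Borel sets $X$.
\end{assumption}

This is weaker than the condition $C_{\varrho,\mu}<\infty$ of \cite{yhx}. Indeed, it holds as soon as each $c_M$ is finite, with
$\varphi(x)=(1-\gamma)\sum_{M\ge1}\gamma^{M-1}\min\{1,c_Mx\}$.
This profile satisfies $\varphi(x)\le Cx$ with $C=\min\{\sup_Mc_M,HC_{\varrho,\mu}\}$. Assumption \ref{as:cov} also follows, for every $\varrho$, from the one-step condition
\begin{equation}\label{eq:onestep}
\nu(X)\le\varphi(\mu(X))\qquad\text{for all }s,\ a,\ \nu\in\mathcal{Q}(s,a)\text{ and }X .
\end{equation}
For $\varphi(x)=\min\{1,C_\mu x\}$, condition \eqref{eq:onestep} is the bound on densities that \cite{yhx} uses to verify its assumption.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:cost}--\ref{as:cov} hold, and let $\mathcal{E}(t)<\infty$ for all $t>0$. Run Algorithm \ref{alg} with $G=2\gamma H$, and let $\widehat f$ minimize $\widehat S(f,f)$ over $\cF$. With probability at least $1-\delta$, every policy $\widehat\pi$ that is greedy for $\widehat f$ satisfies
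\[
\|J^{\widehat\pi}-J^*\|_{p,\varrho}\le(1+\xi)\frac{2\gamma}{1-\gamma}\,\mathcal{R}(\cF)+\varepsilon,
\qquad\text{where }\mathcal{R}(\cF)=\inf_{f\in\cF}\|Tf-f\|_{p,\varphi}.
\]
The number of simulator calls is \eqref{eq:N}. Under \eqref{eq:rates} it is
\[
\tO\Big(\kappa\,C\,|\bA|\,\big(D+\log(1/\delta)\big)\,H^{r+\beta}\,(\Jm/\varepsilon)^{\max\{p,\,r+\beta\}}\Big).
\]
\end{theorem}

The approximation term vanishes if $J^*\in\cF$. The next result compares it with the usual measures of approximation.

\begin{corollary}\label{cor:app}
In Theorem \ref{thm:main} the following bounds hold.
\begin{enumerate}
\item Always, $\mathcal{R}(\cF)\le(1+\gamma)\inf_{f\in\cF}\|f-J^*\|_\infty$.
\item If \eqref{eq:onestep} holds and $\varphi(x)\le Cx$, then
\[
\mathcal{R}(\cF)\le(1+\gamma)\,C^{1/p}\min\Big\{\inf_{f\in\cF}\|f-J^*\|_{p,\mu},\ H\,\IBE\Big\}.
\]
\item If $\cF$ is convex and $\varphi(x)\le Cx$, then $\mathcal{R}(\cF)\le C^{1/p}\IBE$.
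\end{enumerate}
\end{corollary}

In part 1) no concentrability coefficient multiplies the approximation error. Part 2) replaces the inherent Bellman error in \eqref{eq:old} by the distance from $J^*$ to $\cF$, and removes one factor $H$.

The resulting factor $HC^{1/p}$ is unavoidable for a method that acts greedily for a member of $\cF$. To see this, let $\gamma\ge2/3$ and $C\ge2$, and take three states. At $s_1$ one may stay at cost $1$ or move to $s_2$ at no cost. The states $s_2$ and $s_3$ move to $s_2$ at no cost. Let $\varrho$ be the point mass at $s_1$, let $\mu(s_1)=\mu(s_2)=1/C$, and let $\cF$ contain only $f=(2/\gamma)\mathbf{1}_{\{s_2\}}$. Then $J^*=0$, the greedy policy stays at $s_1$, and its loss is $H=\frac{\gamma}{2}HC^{1/p}\|f-J^*\|_{p,\mu}$.

\subsection{Fitted value iteration}

The same scores give the guarantee \eqref{eq:old} itself. No convexity, one-step condition or supremum-norm entropy bound is needed.

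\begin{theorem}\label{thm:fvi}
Let Assumptions \ref{as:cost} and \ref{as:est} hold, and let $C=C_{\varrho,\mu}<\infty$. Put $G=2\gamma H^2$, $\varphi(x)=Cx$ and $K=\lceil H\log(4H\Jm/\be)\rceil$. Let $\cF'\subset\cF$ be a finite net of $\cF$ in $\|\cdot\|_{p,\mu}$ with radius $\be/(GC^{1/p})$, and run Algorithm \ref{alg} once on $\cF'$. Starting from any $f_0\in\cF'$, let $f_k$ minimize $\widehat S(f_{k-1},\cdot)$ over $\cF'$. With probability at least $1-\delta$, every policy $\widehat\pi$ that is greedy for $f_K$ satisfies
\[
\|J^{\widehat\pi}-J^*\|_{p,\varrho}\le(1+\xi)\frac{2\gamma}{(1-\gamma)^2}C_{\varrho,\mu}^{1/p}\IBE+\varepsilon .
\]
If $\gamma\ge1/2$ and $m(t)\le\kappa(\Jm/t)^r$ with $r\ge1$, the number of simulator calls is
\[
\tO\Big(\kappa\,C_{\varrho,\mu}\,|\bA|\log(2|\cF'|/\delta)\,H^{2r}\,(\Jm/\varepsilon)^{\max\{p,r\}}\Big).
\]
\end{theorem}

Constructing $\cF'$ requires no simulator calls. If $\cF$ has pseudo-dimension $V$, then Haussler's packing bound \cite{haussler} allows $\log|\cF'|=\tO(V)$.

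\section{Risk-to-go estimation}\label{sec:risk}

We now determine $m(t)$ when $\rho_{s,a}(f)=\rho(f(Y))$ for a law-invariant coherent risk measure $\rho$. We use Kusuoka's representation \cite{kusuoka}. There is a family $\Sigma$ of concave nondecreasing functions on $[0,1]$, with $\sigma(0)=0$ and $\sigma(1)=1$, such that
\begin{equation}\label{eq:kus}
\rho(Z)=-\Jm+\sup_{\sigma\in\Sigma}\int_{-\Jm}^{\Jm}\sigma\big(\mathbb{P}(Z>z)\big)\,dz\qquad\text{whenever }|Z|\le\Jm .
\end{equation}
Let $g(u)=\sup_{\sigma\in\Sigma}\sigma(u)$ be the risk of a Bernoulli variable with mean $u$. Define the squared Hellinger distance and the modulus of $\rho$ by
\begin{align*}
h^2(u,u')&=(\sqrt u-\sqrt{u'})^2+(\sqrt{1-u}-\sqrt{1-u'})^2,\\
m_\rho(\tau)&=\sup\{1/h^2(u,u'):g(u)-g(u')\ge\tau\},\qquad0<\tau\le1 .
\end{align*}
The pair $(1,0)$ shows that $m_\rho\ge1/2$.

\begin{lemma}\label{lem:risk}
The risk of the empirical distribution satisfies Assumption \ref{as:est}, for $t\le\Jm$, with the following sample sizes.
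\begin{enumerate}
\item $m(t)\le m_\rho(t/(32\Jm))+1$, whenever the right side is finite.
\item $m(t)=\lceil64\kappa_0(\Jm/t)^2\rceil$, if $g(u)\le\kappa_0u$ for all $u$.
\item $m(t)=\lceil(32\Jm/t)^r\rceil$, if $r\ge2$ and $g(u)\le2u^{1/r}$ for all $u$.
\end{enumerate}
\end{lemma}

\begin{example}[Conditional value-at-risk]
At level $\alpha$ we have $g(u)=\min\{1,u/(1-\alpha)\}$. Hence $r=2$ and $\kappa=O(1/(1-\alpha))$. Part 2) also covers the coherent optimized certainty equivalents, whose dual densities are bounded. Suppose that only the undistorted laws $\varrho P^{\pi_1}\cdots P^{\pi_M}$ are known to be at most $C\mu$. Then $c_M\le C(1-\alpha)^{-M}$, so Assumption \ref{as:cov} holds for all $\alpha$ and $\gamma$. These bounds give $C_{\varrho,\mu}<\infty$ only when $\gamma<1-\alpha$.
\end{example}

\begin{example}[Mean-semideviation]\label{ex:semi}
Let $\rho(Z)=\mathbb{E}Z+b\|(Z-\mathbb{E}Z)_+\|_r$, with $b\in(0,1]$ and $r\ge2$. Then $g(u)=u+b(1-u)u^{1/r}$, and part 3) applies. The exponent $r$ is necessary, because Bernoulli means $0$ and $t^r$ cannot be distinguished with $o(t^{-r})$ samples. For $r>2$ it must therefore replace the exponent $2$ stated in \cite[Lemma 3]{yhx}.

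If $P(\cdot|s,a)\le C\mu$ for all $(s,a)$, then \eqref{eq:onestep} holds with $\varphi(x)=\min\{1,2(Cx)^{1/r}\}$. For a finite class, \eqref{eq:N} is then polynomial in all parameters. In contrast, \eqref{eq:old} gives nothing even when every $P(\cdot|s,a)$ equals an atomless $\mu$, since $c_1\ge\sup_ug(u)/u=\infty$.
\end{example}

\section{Lower bounds via hypothesis testing}\label{sec:low}

A \emph{learner} knows everything except $P$, and it calls the simulator adaptively at pairs of its choice. It returns either a policy or a function. In the second case it is credited with the exact greedy policy for that function, under a fixed rule for ties. In this section $c_{\max}=1$, so $\Jm=H$, and $\rho$ is law invariant and coherent.

We use two kinds of \emph{test states}, each with a parameter $u\in[0,1]$. A state of type I has cost $1$. It repeats with probability $u$, and otherwise moves to an absorbing state of cost $0$. A state of type II has cost $0$. It moves with probability $u$ to an absorbing state of cost $1$, and otherwise repeats. Solving the Bellman equation gives the risks-to-go
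\begin{equation}\label{eq:V}
V_{\rm I}(u)=\frac1{1-\gamma g(u)},\qquad V_{\rm II}(u)=\frac{\gamma H^2g(u)}{1+\gamma Hg(u)} .
\end{equation}

\begin{theorem}\label{thm:low}
Let $V$ be either function in \eqref{eq:V}, and let $u'<u$ and $\Delta=V(u)-V(u')>0$. Let $|\bA|\ge2$, let $D\ge1$ be an integer, and let $C=2^{k+1}$ for an integer $3\le k\le H/2$. Let $0<\varepsilon\le\Delta/16$. There is a family of finite MDPs, with common $c,\mu,\varrho$ and $\cF$, such that
\[
\sup_Mc_M\le C,\qquad J^*\in\cF,\qquad\log|\cF|\le D\log\big(C(\Jm/\varepsilon)^p\big)
\]
for every member, and the following holds. For every learner that makes at most
\[
2^{-16}\,C\,|\bA|\,D\,\frac{(\Delta/16\varepsilon)^p}{h^2(u,u')}
\]
calls, there is a member on which $\|J^{\widehat\pi}-J^*\|_{p,\varrho}\ge2\varepsilon$ with probability at least $1/2$.
\end{theorem}

\begin{corollary}\label{cor:low}
Take $|\bA|$, $D$ and $C$ as in Theorem \ref{thm:low}. On families with the properties listed there, attaining loss at most $\varepsilon$ with probability above $1/2$ requires the following numbers of calls. The constant $c_0>0$ depends only on $p$, and in part 2) also on $r$ and $b$.
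\begin{enumerate}
\item For CVaR at level $\alpha\in(0,1)$ and $\varepsilon\le c_0\Jm$, at least
\[c_0\frac{\alpha}{1-\alpha}\,C|\bA|D\,H^2(\Jm/\varepsilon)^{\max\{p,2\}}.\]
\item For mean-semideviation of order $r\ge2$ and $\varepsilon\le c_0\Jm$, at least
\[c_0\,C|\bA|D\,H^r(\Jm/\varepsilon)^{\max\{p,r\}}.\]
\item For every $\rho$ and every $\tau\in[32\varepsilon,1]$, at least $c_0\,C|\bA|D\,(\tau/\varepsilon)^pm_\rho(\tau)$. If $m_\rho(\tau)=\infty$, then no finite number suffices for all such families.
\end{enumerate}
\end{corollary}

Parts 1) and 2) match Theorem \ref{thm:main} up to logarithms at constant $\delta$. For $\alpha\ge1/2$ this includes the dependence on $\alpha$. For a general $\rho$, fix $\gamma$. Lemma \ref{lem:risk} and the bound \eqref{eq:count} below show that, for a finite class, Theorem \ref{thm:main} uses
\[
\tO\Big(C|\bA|\log(2|\cF|/\delta)\sup_{c'\varepsilon\le\tau\le1}(\tau/\varepsilon)^pm_\rho(\tau)\Big)
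\]
calls, where $c'>0$ and the hidden constant may depend on $\gamma$. This agrees with part 3) up to logarithms and a rescaling of $\varepsilon$.

Two further consequences hold at fixed $\gamma$. First, Bellman completeness does not improve the exponent of $\varepsilon$. In the proof of Theorem \ref{thm:low}, the family has at most $\big(C(\Jm/\varepsilon)^p\big)^D$ distinct Bellman operators. Enlarge $\cF$ by all finite compositions of these operators applied to its members. The new class has zero inherent Bellman error in every MDP of the family. Each of its members is within $\gamma^K\Jm$ of one obtained by at most $K$ operators. Its entropy at scale $t$ is therefore $O(D\log(C\Jm/\varepsilon)\log(2\Jm/t))$, and the lower bound is unchanged.

Second, the exponent $r+\beta$ in Theorem \ref{thm:main} is necessary. The members of $\cF$ in that proof are within $\Delta$ of one another. In parts 1) and 2) we may take $\Delta$ of order $\varepsilon$, which makes $\log|\cF|=O(D\log C)$, and then take $D=\lceil\varepsilon^{-\beta}\rceil$. For fixed $C$ this gives $\mathcal{E}(t)=O(t^{-\beta})$ and a lower bound of order $\varepsilon^{-r-\beta}$.

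\section{Proofs of main results}\label{sec:proofs}

\subsection{Analysis of the upper bounds}

The score estimates the quantity
\[
S(v)=\sum_{\ell=1}^Lw_\ell\,\varphi\big(\mu(|v|>t_\ell)\big).
\]
If $|v|\le t_0=2\Jm$, then telescoping the weights and using $\psi(Gt_L)\le\be^p$ gives
\begin{equation}\label{eq:layer}
\psi(G|v|)\le\be^p+\sum_{\ell=1}^Lw_\ell\mathbf{1}\{|v|>t_\ell\}.
\end{equation}
The first lemma below says that scores compare residuals almost correctly. The second counts the calls, and the third propagates residuals to the loss of a policy.

\begin{lemma}\label{lem:score}
Under Assumptions \ref{as:cost} and \ref{as:est}, the following holds with probability at least $1-\delta$. For all $f,f',\tilde f,\tilde f'\in\cF$ with $\widehat S(f,f')\le\widehat S(\tilde f,\tilde f')$,
\[
\big(\be^p+S(Tf-f')\big)^{1/p}\le(1+\xi)\,G\,\|T\tilde f-\tilde f'\|_{p,\varphi}+4\be .
\]
\end{lemma}

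\begin{lemma}\label{lem:count}
Let $1\le G\le2H^2$ and $\varphi(x)\le Cx$ with $C\ge1$. Then
\begin{equation}\label{eq:count}
N=\tO\Big(C|\bA|\max_{\ell\le L}\frac{\psi(Gt_{\ell-1})}{\varepsilon^p}\,m(\zeta_\ell)\big(\mathcal{E}(\zeta_\ell)+\log(2/\delta)\big)\Big).
\end{equation}
Under \eqref{eq:rates} this is $\tO\big(\kappa C|\bA|(D+\log(1/\delta))G^{r+\beta}(\Jm/\varepsilon)^{\max\{p,r+\beta\}}\big)$.
\end{lemma}

\begin{lemma}\label{lem:prop}
Let all functions below belong to $B(\bS;\Jm)$.
\begin{enumerate}
\item If $\pi$ is greedy for $f$, then there are admissible $Q,Q'$ with
\[J^\pi-J^*\le\gamma H(R_Q+R_{Q'})|Tf-f| .\]
\item If $\pi$ is greedy for $f_K$ and $v_k=Tf_{k-1}-f_k$, then
\[
J^\pi-J^*\le2\gamma H^2\sum_{i\ge0}\sum_{j=0}^{K-1}\omega_{ij}R_{ij}|v_{K-j}|+4\gamma^{K+1}H\Jm .
\]
Here $\omega_{ij}=(1-\gamma)^2\gamma^{i+j}$, and $R_{ij}$ is the average of two products of $i+j+1$ admissible kernels.
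\end{enumerate}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Let $v=T\widehat f-\widehat f$. Take $Q,Q'$ from Lemma \ref{lem:prop}, and put $R=(R_Q+R_{Q'})/2$. Since $0\le J^{\widehat\pi}-J^*\le\Jm$, Jensen's inequality gives
\[
(J^{\widehat\pi}-J^*)^p=\psi(J^{\widehat\pi}-J^*)\le\psi(G\,R|v|)\le R\,\psi(G|v|).
\]
Integrate against $\varrho$. By \eqref{eq:layer} and Assumption \ref{as:cov},
\[
\|J^{\widehat\pi}-J^*\|_{p,\varrho}^p\le\be^p+\sum_\ell w_\ell\,\varrho R(|v|>t_\ell)\le\be^p+S(v).
\]
We have $\widehat S(\widehat f,\widehat f)\le\widehat S(f,f)$ for every $f\in\cF$. On the event of Lemma \ref{lem:score}, the loss is therefore at most $(1+\xi)G\mathcal{R}(\cF)+4\be$. Lemma \ref{lem:count} gives the number of calls.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:app}]
Write $Tf-f=(J^*-f)+(Tf-TJ^*)$. Part 1) follows from \eqref{eq:lor} and the contraction property.

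Under \eqref{eq:onestep}, every $\nu\in\mathcal{Q}(s,a)$ satisfies $\int|v|\,d\nu\le\|v\|_{1,\varphi}$. Hence
\[
\|Tf-TJ^*\|_\infty\le\gamma\|f-J^*\|_{p,\varphi}.
\]
Put $A=\inf_{f\in\cF}\|f-J^*\|_{p,\varphi}$. By \eqref{eq:lor}, $\mathcal{R}(\cF)\le(1+\gamma)A$, and $A\le C^{1/p}\inf_f\|f-J^*\|_{p,\mu}$. Moreover, for $f,f'\in\cF$,
\[
\|f'-J^*\|_{p,\varphi}\le C^{1/p}\|f'-Tf\|_{p,\mu}+\gamma\|f-J^*\|_{p,\varphi}.
\]
Taking the infimum over $f'$ and then over $f$ gives $A\le C^{1/p}\IBE+\gamma A$. This proves part 2).

Part 3) is a fixed-point argument in the spirit of \cite{dfvr}. Fix $t>0$ and a $t$-net $f_1,\dots,f_n$ of $\cF$ in the supremum norm. Choose $f_i'\in\cF$ with $\|Tf_i-f_i'\|_{p,\mu}\le\IBE+t$. For $f\in\cF$, let $\omega_i(f)$ be the probability weights proportional to $(2t-\|f-f_i\|_\infty)_+$. The map $f\mapsto\sum_i\omega_i(f)f_i'$ is a continuous self-map of the convex hull of $f_1',\dots,f_n'$. By Brouwer's theorem it has a fixed point $f\in\cF$. Then
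\[
\|Tf-f\|_{p,\mu}\le\sum_i\omega_i(f)\|Tf-f_i'\|_{p,\mu}\le\IBE+3t .
\]
Let $t\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:fvi}]
By the choice of $K$, the last term in part 2) of Lemma \ref{lem:prop} is at most $\be$. Put $Z=(J^{\widehat\pi}-J^*-\be)_+$, so that $Z\le\Jm$. The weights $\omega_{ij}$ sum to at most one, and $\psi(0)=0$. Jensen's inequality thus gives
\[
Z^p=\psi(Z)\le\sum_{i,j}\omega_{ij}R_{ij}\,\psi(G|v_{K-j}|).
\]
We have $\varrho R_{ij}\le c_{i+j+1}\mu$ and $\sum_{i,j}\omega_{ij}c_{i+j+1}\le C$. With \eqref{eq:layer} and $\varphi(x)=Cx$, this yields
\[
\|Z\|_{p,\varrho}^p\le\be^p+\max_{1\le k\le K}S(v_k).
\]
For each $k$, the net property gives
\[
\min_{f\in\cF'}\|Tf_{k-1}-f\|_{p,\varphi}\le C^{1/p}\IBE+\be/G .
\]
Lemma \ref{lem:score}, applied to $\cF'$, holds for all pairs at once, so it applies to the data-dependent iterates. The loss is therefore at most
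\[
(1+\xi)\big(GC^{1/p}\IBE+\be\big)+4\be+\be\le(1+\xi)GC^{1/p}\IBE+\varepsilon .
\]
Lemma \ref{lem:count} with $\beta=0$ gives the number of calls.
\end{IEEEproof}

\subsection{Analysis of the lower bounds}

\begin{IEEEproof}[Proof of Theorem \ref{thm:low}]
Let $n=\lfloor(\Delta/16\varepsilon)^p\rfloor\ge1$. The state space consists of one absorbing state and $D$ \emph{blocks}. Each block contains $n$ complete binary trees of depth $k$. At an internal node the cost is zero, one action moves to the left child, and all other actions move to the right child. The leaves are test states of the chosen type.

An \emph{arm} is a pair of a leaf and an action, so each block has $I=2^kn|\bA|$ arms. A member of the family is specified by $\theta=(\theta_1,\dots,\theta_D)$, which names one special arm in each block. Special arms have parameter $u'$, and all other arms have parameter $u$. The optimal risk-to-go is $V(u')$ at a leaf with a special arm. At any other leaf, every policy has risk-to-go $V(u)$.

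Let $\cF$ be the set of optimal risks-to-go of the family. The Bellman operator depends on $\theta$ only through the special leaves. Since $\Delta\le\Jm$, we get $|\cF|\le(2^kn)^D\le(C(\Jm/\varepsilon)^p)^D$.

Let $\varrho$ be uniform on the $Dn$ roots. Let $\mu$ give mass $1/(C-1)$ to the absorbing state, and mass $1/(Dn(C-1))$ to each of the $Dn(C-2)$ non-root nodes. Under admissible kernels, a path never returns to a root, and it leaves its tree only for the absorbing state. So at any time $M\ge1$ each non-root node has probability at most $1/(Dn)$. Hence $c_M\le C-1$.

The transitions at internal nodes are known. For either kind of output, the learner's observations and internal randomness therefore determine one \emph{selected} leaf in each tree. Call block $j$ \emph{solved} if the leaf of $\theta_j$ is selected.

\begin{lemma}\label{lem:test}
Let $\theta$ be uniformly distributed, and let the learner make at most $2^{-14}DI/h^2(u,u')$ calls. Then the expected fraction of solved blocks is at most $3/8$.
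\end{lemma}

Since $2^k=C/2$ and $n\ge\frac12(\Delta/16\varepsilon)^p$, the lemma applies to the budget in the theorem. By Markov's inequality, there is a $\theta$ for which at least $D/4$ blocks are unsolved with probability at least $1/2$. In an unsolved block, the loss at the root of the special tree is $\gamma^k\Delta$, and $\gamma^k\ge1-k/H\ge1/2$. Each root has $\varrho$-mass $1/(Dn)$. Therefore
\[
\|J^{\widehat\pi}-J^*\|_{p,\varrho}\ge\frac\Delta2(4n)^{-1/p}\ge\frac{\Delta}{8n^{1/p}}\ge2\varepsilon .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:low}]
Note that $H\ge6$. Let $\tau\in(0,1]$.

1) Use type I with $u=1-\alpha$ and $u'=(1-\alpha)(1-\tau/H)$. Then
\[
\Delta=\frac{H\gamma\tau}{1+\gamma\tau}\in\Big[\frac{H\tau}3,H\tau\Big],\qquad
h^2(u,u')\le\frac{(u-u')^2}{u(1-u)}=\frac{(1-\alpha)\tau^2}{\alpha H^2}.
\]
Apply Theorem \ref{thm:low} with $\tau=1$ if $p\ge2$, and with $\tau=48\varepsilon/H$ otherwise.

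2) Use type II with $u=(\tau/H)^r$ and $u'=0$. Then $h^2(u,u')\le2(\tau/H)^r$. Since $bu^{1/r}/2\le g(u)\le2u^{1/r}$, the number $y=\gamma Hg(u)$ lies in $[b\tau/4,2\tau]$. So $\Delta=Hy/(1+y)$ lies in $[bH\tau/12,2H\tau]$. Take $\tau=1$ if $p\ge r$, and $\tau=192\varepsilon/(bH)$ otherwise.

3) Use type I with a pair such that $g(u)-g(u')\ge\tau$ and $1/h^2(u,u')\ge m_\rho(\tau)/2$. If $m_\rho(\tau)=\infty$, take $1/h^2(u,u')$ arbitrarily large. By \eqref{eq:V}, $\Delta\ge\gamma\tau\ge\tau/2\ge16\varepsilon$, and Theorem \ref{thm:low} applies.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}

Risk-aware planning with a general function class needs neither uniformly accurate inner simulation nor Bellman completeness. Under bounded concentrability, the number of simulator calls is governed by the larger of the outer and inner exponents. For CVaR and mean-semideviation we have determined this number up to logarithms.

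Some questions remain. Our results count simulator calls only, and minimizing the score may be computationally hard. As in \cite{yhx}, the guarantees concern the exact greedy policy. The lower bounds cover constant confidence and linear profiles with $C\le2^{H/2+1}$. We do not claim that the dependence on $H$ is optimal in Theorem \ref{thm:fvi}, or in Theorem \ref{thm:main} for other risk measures or for $\beta>0$.

\appendix

\section*{Proof of Lemma \ref{lem:risk}}
For $\sigma\in\Sigma$ and $u>0$, concavity, monotonicity and $\sigma(0)=0$ give
\[
|\sigma(u')-\sigma(u)|\le\frac{g(u)}u|u'-u| .
\]
An empirical frequency $\widehat u$ from $m$ samples, with mean $u$, satisfies $\mathbb{E}|\widehat u-u|\le\min\{\sqrt{u/m},2u\}$. If $u=0$, then $\widehat u=0$ almost surely. Apply these facts at each $z$ in \eqref{eq:kus}. The estimation error then has mean at most $2\Jm\Lambda$, where
\[
\Lambda=\sup_{0<u\le1}g(u)\min\{(um)^{-1/2},2\}.
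\]
By Markov's inequality it suffices to show that $\Lambda\le t/(8\Jm)$.

1) Let $\tau=t/(32\Jm)$ and $m=\lfloor m_\rho(\tau)\rfloor+1$. Then $g$ changes by less than $\tau$ between any two points with $h^2\le1/m$. Write $u=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$. We have $h(u,u')\le|\vartheta-\vartheta'|$ and $\vartheta\le2\sqrt u$. So $0$ and $u$ are joined by at most $1+2\sqrt{um}$ such steps. Hence $g(u)\le\tau(1+2\sqrt{um})$, and $\Lambda\le4\tau$.

2) Here $g(u)\le\min\{1,\kappa_0u\}\le\sqrt{\kappa_0u}$, so $\Lambda\le\sqrt{\kappa_0/m}$.

3) Considering $u\le1/m$ and $u>1/m$ separately gives $\Lambda\le4m^{-1/r}$.
\hfill$\blacksquare$

\section*{Proof of Lemma \ref{lem:score}}
Fix $\ell$ and a pair in $\cF_\ell\times\cF_\ell$. The $n_\ell$ indicators in line 5 of Algorithm \ref{alg} are independent and identically distributed. Let $F$ be their mean and $\widehat F$ their average. By Bernstein's inequality, with probability at least $1-2e^{-x_\ell}$,
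\[
|\widehat F-F|\le\sqrt{\frac{2Fx_\ell}{n_\ell}}+\frac{x_\ell}{n_\ell}
\le\frac{(\lambda-1)F}2+\frac{2x_\ell}{(\lambda-1)n_\ell}
\le\frac{(\lambda-1)F}2+\frac{\eta_\ell}4 .
\]
Since $1<\lambda\le2$, we have $\lambda\big(1-(\lambda-1)/2\big)\ge1$. It follows that
\begin{equation}\label{eq:bern}
F\le\lambda\widehat F+\eta_\ell/2,\qquad\widehat F\le\lambda F+\eta_\ell/4 .
\end{equation}
By a union bound, \eqref{eq:bern} holds for all levels and all such pairs with probability at least $1-\delta$. We work on this event.

Take any $f,f'\in\cF$. Put $v=Tf-f'$, and let $F$ be the mean for the pair $([f]_\ell,[f']_\ell)$. A median is off by more than $\zeta_\ell$ only if at least half of the batch estimates are. By Hoeffding's inequality, this has conditional probability at most $e^{-q_\ell/8}$ given the state. So, except with conditional probability $|\bA|e^{-q_\ell/8}\le\eta_\ell/4$, the estimate $\widehat T_{\ell i}[f]_\ell$ is within $\zeta_\ell$ of $T[f]_\ell(s_{\ell i})$. As $T$ is nonexpansive, we then have
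\[
\big|\widehat T_{\ell i}[f]_\ell-[f']_\ell(s_{\ell i})-v(s_{\ell i})\big|\le3\zeta_\ell=(t_\ell-t_{\ell+1})/2 .
\]
In that case the indicator equals one if $|v(s_{\ell i})|>t_\ell$, and zero if $|v(s_{\ell i})|\le t_{\ell+1}$. Hence
\[
\mu(|v|>t_\ell)-\eta_\ell/4\le F\le\mu(|v|>t_{\ell+1})+\eta_\ell/4 .
\]
Combining this with \eqref{eq:bern} gives
\[
\mu(|v|>t_\ell)\le\lambda\widehat F_\ell(f,f')+\eta_\ell,\qquad
\widehat F_\ell(f,f')\le\lambda\mu(|v|>t_{\ell+1})+\eta_\ell .
\]
A profile satisfies $\varphi(\lambda x+y)\le\lambda\varphi(x)+\varphi(y)$, and by construction $\sum_\ell w_\ell\varphi(\eta_\ell)\le\be^p$. Therefore
\[
S(v)\le\lambda\widehat S(f,f')+\be^p,\qquad
\widehat S(f,f')\le\lambda\sum_\ell w_\ell\,\varphi\big(\mu(|v|>t_{\ell+1})\big)+\be^p .
\]
Since $\psi'(x)\le px^{p-1}$,
\[
w_\ell\le G^p(t_{\ell-1}^p-t_\ell^p)=(\lambda^2G)^p(t_{\ell+1}^p-t_{\ell+2}^p).
\]
Also $\mu(|v|>t_{\ell+1})\le\mu(|v|>t)$ for $t\in[t_{\ell+2},t_{\ell+1}]$. So the last sum is at most $(\lambda^2G)^p\|v\|_{p,\varphi}^p$.

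Now suppose that $\widehat S(f,f')\le\widehat S(\tilde f,\tilde f')$. Chaining the two bounds gives
\[
\be^p+S(Tf-f')\le\lambda^{2p+2}G^p\|T\tilde f-\tilde f'\|_{p,\varphi}^p+(\lambda+2)\be^p .
\]
Take $p$-th roots, and use $\lambda^{2+2/p}\le\lambda^4=1+\xi$ and $\lambda+2\le4$.
\hfill$\blacksquare$

\section*{Proof of Lemma \ref{lem:count}}
We have $L=O(\log(16G\Jm/\varepsilon))$. By the choice of $L$, and since $Gt_0>\be$, we have $Gt_{\ell-1}>\be$ for all $\ell\le L$. Hence $\psi(Gt_{\ell-1})\ge\max\{w_\ell,\be^p\}$, and
\[
1/\eta_\ell\le\max\{1,CLw_\ell/\be^p\}\le CL\,\psi(Gt_{\ell-1})/\be^p .
\]
Thus $q_\ell=\tO(1)$, and substituting in \eqref{eq:N} gives \eqref{eq:count}.

Put $y=Gt_{\ell-1}/\Jm$, so that $y>\be/\Jm$. Then $\psi(Gt_{\ell-1})\le p\Jm^p\min\{y^p,y\}$ and $\Jm/\zeta_\ell=O(G/y)$. Under \eqref{eq:rates}, the expression that is maximized in \eqref{eq:count} is at most a constant times
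\[
\kappa\big(D+\log(1/\delta)\big)(\Jm/\varepsilon)^p\,G^{r+\beta}\,\min\{y^p,y\}\,y^{-r-\beta}.
\]
For $y\ge1$ we have $\min\{y^p,y\}y^{-r-\beta}\le1$, because $r+\beta\ge1$. For $y<1$ this factor is at most $\max\{1,(\Jm/\be)^{r+\beta-p}\}$.
\hfill$\blacksquare$

\section*{Proof of Lemma \ref{lem:prop}}
1) Put $v=Tf-f$. By \eqref{eq:lin},
\begin{align*}
J^\pi-Tf&=T^\pi J^\pi-T^\pi f\le\gamma Q(J^\pi-Tf)+\gamma Qv,\\
Tf-J^*&=Tf-TJ^*\le\gamma Q'(Tf-J^*)-\gamma Q'v .
\end{align*}
Iterating each inequality gives $J^\pi-Tf\le\gamma HR_Qv$ and $Tf-J^*\le-\gamma HR_{Q'}v$. Add the two bounds.

2) This is the argument of \cite{munos} and \cite[Lemma 6]{yhx}. For either sign, \eqref{eq:lin} gives an admissible $Q$ with
\[
\pm(f_k-J^*)\le\gamma Q\big(\pm(f_{k-1}-J^*)\big)+|v_k| .
\]
By iteration, with admissible kernels that depend on the sign,
\begin{equation}\label{eq:iter}
\pm(f_K-J^*)\le\sum_{j=0}^{K-1}\gamma^jQ_1\cdots Q_j|v_{K-j}|+2\gamma^K\Jm .
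\end{equation}
Since $\pi$ is greedy for $f_K$, another use of \eqref{eq:lin} gives
\begin{align*}
J^\pi-J^*&=(T^\pi J^\pi-T^\pi f_K)+(Tf_K-TJ^*)\\
&\le\gamma Q(J^\pi-J^*)+\gamma Q(J^*-f_K)+\gamma Q'(f_K-J^*).
\end{align*}
Hence
\[
J^\pi-J^*\le\sum_{i\ge0}\gamma^{i+1}Q^i\big[Q(J^*-f_K)+Q'(f_K-J^*)\big].
\]
Substituting \eqref{eq:iter} proves the claim.
\hfill$\blacksquare$

\section*{Proof of Lemma \ref{lem:test}}
Write $h=h(u,u')$ and $N=2^{-14}DI/h^2$. Put $N_1=16N/D$ and $N_2=16N_1/I$, so that $N_2h^2=1/64$. In every run, at most $D/16$ blocks receive more than $N_1$ calls.

Fix a block $j$ and the special arms of the other blocks. Draw in advance, for each arm, an independent sequence of outcomes to answer its successive calls. Let $\mathbb{P}_i$ be the law when arm $i$ of block $j$ is special. Let $\mathbb{P}_0$ be the law when block $j$ has no special arm.

Let $E_i$ be the event that at least one of the following occurs.
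\begin{enumerate}
\item[(a)] Arm $i$ receives more than $N_2$ of the first $\lfloor N_1\rfloor$ calls to block $j$.
\item[(b)] Arm $i$ receives at most $N_2$ calls in total, and its leaf is selected.
\end{enumerate}
Whether $E_i$ occurs is settled before the learner sees outcome number $\lfloor N_2\rfloor+1$ of arm $i$. So $E_i$ depends on that arm only through its first $\lfloor N_2\rfloor$ outcomes. Total variation is at most the Hellinger distance, and the squared Hellinger distance is subadditive over products. Therefore
\[
\mathbb{P}_i(E_i)\le\mathbb{P}_0(E_i)+\sqrt{N_2h^2}=\mathbb{P}_0(E_i)+1/8 .
\]
In every run, at most $N_1/N_2=I/16$ arms satisfy (a), and at most $n|\bA|=2^{-k}I\le I/8$ arms satisfy (b). Averaging over $i$ gives
\[
\frac1I\sum_i\mathbb{P}_i(E_i)\le\frac1{16}+\frac18+\frac18=\frac5{16}.
\]
If block $j$ is solved and receives at most $N_1$ calls, then $E_{\theta_j}$ occurs. Adding the blocks that receive more than $N_1$ calls, the expected fraction of solved blocks is at most $5/16+1/16=3/8$.
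\hfill$\blacksquare$

\end{document}
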